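\documentclass[12pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\oea}{\mbox{$(1+1)$~EA}\xspace}
\newcommand{\mpoea}{\mbox{$(\mu+1)$~EA}\xspace}
\newcommand{\mplea}{\mbox{$(\mu+\lambda)$~EA}\xspace}
\newcommand{\oclea}{\mbox{$(1,\lambda)$~EA}\xspace}
\newcommand{\om}{\textsc{OneMax}\xspace}
\newcommand{\alt}{\textsc{Alt}\xspace}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{When Linear Time-Linkage Problems Need Non-Elitism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a time-linkage problem, the fitness of a solution also depends on its predecessors. Non-elitism is known to help on one such benchmark, but an elitist population solves that benchmark as well. We classify when comma selection beats plus selection superpolynomially on linear time-linkage functions with constant memory and nonzero weights on the current solution. Let $D$ count the bit changes along the optimal sequence of solutions, and say that the sequence has a \emph{reversal} if some bit changes twice. For unbounded $D$, standard bit mutation needs superpolynomial time in the worst case. For bounded $D$, the $(1,2)$~EA and the compact genetic algorithm, with suitable parameters, are polynomial for all weights. So is the \oea with restarts if there is no reversal. With a reversal and bounded $D$, the best restarted \mplea with mutation rate $O(1/n)$ has worst-case runtime $n^{\Theta(W)}$ over integer weights up to $W\le n^{1/3}$, and weights of order $n$ force runtime $2^{\Omega(n)}$ for every rate.

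For \om plus a dominant, tie-free linear term in constantly many history bits, we decide for each instance whether plus selection is polynomial or needs time $2^{\Omega(\sqrt n)}$. Finally, we give a linear function with memory $n-1$ on which every elitist algorithm started from random or constant histories needs exponential time, whatever its variation operators, while a non-elitist population needs $O(n^6)$ evaluations.
\end{abstract}

\section{Introduction}
A problem has the \emph{time-linkage} property if earlier decisions influence the value of the present one~\cite{Bos05}. Zheng, Chen, and Yao~\cite{ZCY21} started the rigorous analysis of evolutionary algorithms (EAs) on such problems. They added to \om the first bit of the previous solution, with weight $-n$. On this function, Zheng, Zhang, Chen, and Yao~\cite{ZZCY21} showed that the elitist $(1+\lambda)$~EA with moderate $\lambda$ stagnates with high probability, whereas the non-elitist \oclea and the compact genetic algorithm (cGA) have polynomial expected runtime. They asked what happens with other weights, more linked bits, and longer histories.

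Their result does not yet show that time-linkage calls for non-elitism, since the elitist \mpoea also solves the benchmark with high probability~\cite{ZCY21}. The question is therefore which time-linkage problems stay hard for elitist algorithms after we tune the population sizes and the mutation rate and allow restarts.

In this work, we answer it for the \mplea on linear time-linkage functions with constant memory and nonzero current weights. The optimum of such a function is a short sequence $Z$ of solutions. Let $D$ be the number of bit changes along $Z$, and say that $Z$ has a \emph{reversal} if some bit changes at least twice. Consider the worst function with optimum $Z$ and integer weights of absolute value at most $W$. For $1\le D,W\le n^{1/3}$, and with the best population sizes and mutation rate $O(1/n)$, we obtain the following expected runtimes, see Theorem~\ref{thm:main}.
\begin{center}
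\begin{tabular}{l|cc}
 & no reversal & reversal\\ \hline
\oclea & $n^{\Theta(D)}$ & $n^{\Theta(D)}$\\
\mplea with restarts & $n^{\Theta(D)}$ & $n^{\Omega(D+W)}$ and $n^{O(DW)}$
\end{tabular}
\end{center}
Without a reversal, comma selection thus gains at most a polynomial. This covers every linear function with one step of memory, including the benchmark above. With a reversal and bounded $D$, any unbounded range of weights gives a superpolynomial gap. Weights of order $n$ give an exponential gap for every static mutation operator, see Theorem~\ref{thm:large}. Intuitively, a bit that changes twice changes once in each direction. The earlier change passes through the places in the history where the later one is rewarded, and there it is punished. Some ancestor of the optimum then has a poor fitness, and no mutation can jump over it.

One might suspect that this needs specially chosen weights. We therefore also classify single instances, consisting of \om and a dominant, tie-free linear term in constantly many history bits. A reachability test in a finite graph decides whether the restarted \mplea is polynomial or needs time $2^{\Omega(\sqrt n)}$, see Theorem~\ref{thm:dich}. For Gaussian weights, the probability of the hard case tends to one as the memory grows, see Theorem~\ref{thm:random}.

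These lower bounds use uniform parent selection and mutation. With a long memory, both restrictions disappear. We give a linear function with one linked bit that is exponentially hard for every elitist algorithm started from random or constant histories, even one that knows the function. It is also hard for the \oclea and the cGA. A non-elitist EA with power-law ranking selection solves it in polynomial time, see Theorems~\ref{thm:altlower} and~\ref{thm:altupper}.

Section~\ref{sec:pre} gives the definitions and reviews earlier work. Sections~\ref{sec:plus} and~\ref{sec:rev} prove the upper and lower bounds for plus selection, and Section~\ref{sec:comma} treats the \oclea and the cGA. Single instances are classified in Section~\ref{sec:dich}, long memory is the subject of Section~\ref{sec:long}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Linear Time-Linkage Functions}
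A \emph{window} with memory $\ell\ge1$ is a tuple $X=(X_0,\dots,X_\ell)$ of solutions in $\{0,1\}^n$. Here $X_0$ is the current solution and $X_j$ is the solution at \emph{lag} $j$, that is, $j$ steps earlier. Up to an additive constant, a linear time-linkage function has the form
\[
f(X)=\sum_{j=0}^{\ell}\sum_{i=1}^n w_{j,i}X_{j,i}.
\]
We use the model of~\cite{ZCY21,ZZCY21}. An individual is a window, and only its current solution is varied. An offspring of $X$ with new solution $y$ is $X\circ y=(y,X_0,\dots,X_{\ell-1})$. The \emph{runtime} is the number of evaluations until a window of maximal fitness is evaluated.

We call $X\circ X_0$ the \emph{copy} of $X$ and write $X^{[\sigma]}$ for the result of copying $\sigma$ times. The constant window $(x,\dots,x)$ is denoted by $\bar x$. We write $|x|$ and $z(x)$ for the numbers of ones and zeros of $x$, and $H$ for the Hamming distance.

A window $Z$ has a \emph{switch} at lag $j<\ell$ and position $i$ if $Z_{j,i}\ne Z_{j+1,i}$. Let $D=D(Z)$ be the number of switches. A \emph{reversal} is a position with at least two switches. Let $\F(Z)$ be the set of linear time-linkage functions for which $Z$ is optimal and all current weights $w_{0,i}$ are nonzero. Let $\F(Z,W)$ be the subset with integer weights in $[-W,W]$. The benchmark of~\cite{ZCY21} has $\ell=1$ and lies in $\F(Z,n)$ for $Z=(1^n,01^{n-1})$.

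The algorithms of Sections~\ref{sec:plus} to~\ref{sec:dich} are invariant under exchanging $0$ and $1$ at any position. We therefore assume $Z_0=1^n$, so that $w_{0,i}>0$ for all $i$. Then the zeros of $Z$ lie in at most $D$ positions. Except in Section~\ref{sec:long}, $\ell$ is a constant on which the asymptotic notation may depend. Throughout, $n$ is sufficiently large.

\subsection{The \mplea}
The population $P_0$ consists of $\mu$ independent uniformly random windows. Generation $t\ge1$ has two steps.
\begin{enumerate}
\item \emph{Mutation.} Independently $\lambda$ times, choose a parent $X\in P_{t-1}$ uniformly at random, draw a \emph{mask} $m\in\{0,1\}^n$ from a fixed distribution $\nu$, and create $X\circ(X_0\oplus m)$.
\item \emph{Selection.} Let $P_t$ consist of the $\mu$ best among $P_{t-1}$ and the offspring. Ties are broken in favor of offspring, and otherwise at random.
\end{enumerate}
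In \emph{standard bit mutation} with rate $p\le1/2$, the bits of the mask are independently $1$ with probability $p$. We put $\rho=\lambda/\mu$. The lowest fitness in the population never decreases. As long as it is below some value, no individual reaching that value has been discarded.

A \emph{plus scheme} is a sequence of runs of this algorithm, each with fresh randomness. The parameters and the length of each run may depend on $f$ and on all earlier observations. Each initial population is charged in full. When we bound the success probability within $T$ evaluations, we may thus assume $\mu,\lambda\le T$ and at most $T$ runs.

The first lemma is a form of the family tree argument of Witt~\cite{Wit06}. Let $\nu^{*b}$ be the distribution of the XOR of $b$ independent masks.

\begin{lemma}\label{lem:tree}
Condition on the run up to generation $t$ and let $B\in P_t$. Consider the descendants of $B$ obtained by chains of $b$ offspring, all created in generations $t+1,\dots,t+\Delta$. The expected number of them with current solution $y$ is at most $\binom{\Delta}{b}\rho^b\,\nu^{*b}(y\oplus B_0)$.
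\end{lemma}
\begin{proof}
Let $N_{\Delta,b}(y)$ be this expectation. An individual has at most $\rho$ offspring per generation in expectation. So $N_{\Delta+1,b}(y)\le N_{\Delta,b}(y)+\rho\sum_m\nu(m)N_{\Delta,b-1}(y\oplus m)$, and induction gives the claim.
\end{proof}

The second lemma holds for every kind of selection. Let $V(d)=\sum_{i\le d}\binom ni\ge(n/d)^d$.

\begin{lemma}\label{lem:switch}
Let $Z$ be the unique optimum of $f$. An algorithm that starts from uniformly random windows and creates offspring by standard bit mutation finds $Z$ within $T$ evaluations with probability at most $(\ell+1)T/V(\lceil D/\ell\rceil)$.
\end{lemma}
\begin{proof}
Some $j$ has $d:=H(Z_j,Z_{j+1})\ge D/\ell$. Either an initial window contains $Z_j$, or some mutation uses the mask $Z_j\oplus Z_{j+1}$. The former has probability at most $(\ell+1)2^{-n}$ per window. The latter has probability at most $1/V(d)$ per mutation, since every mask with at most $d$ ones is at least as likely.
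\end{proof}

\subsection{Literature Review}
The closest work besides~\cite{ZCY21,ZZCY21} is by Zheng and Yao~\cite{ZY23}. They allow any integer weight on the single history bit and bound the failure probabilities of randomized local search and the \oea. All three papers have one linked bit and one step of memory. We are not aware of an earlier lower bound for a linear time-linkage function that is superpolynomial for all population sizes and with restarts.

For static functions, J\"agersk\"upper and Storch~\cite{JS07} showed an advantage of comma selection on \textsc{Cliff}, and Doerr~\cite{Doe20} showed that there is essentially none on \textsc{Jump}. Jorritsma, Lengler, and Sudholt~\cite{JLS23} found an advantage on \om with randomly planted optima. Dang, Eremeev, and Lehre~\cite{DEL21} separated non-elitist populations from all algorithms in the elitist black-box model of~\cite{DL17}. These separations use multimodal functions, whereas ours are linear. In the static valleys studied by Oliveto et al.~\cite{OPH18}, the elitist \oea pays for the length of a valley and the non-elitist algorithms pay for its depth. In our classification the roles are exchanged.

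\section{Plus Selection Suffices Without Reversals}\label{sec:plus}
\subsection{Reaching a Prescribed Constant Window}
Our plan is to keep a few positions at prescribed values while the others are optimized, and then to walk to the optimum. In this subsection, $f$ is linear with positive current weights, and $S$ is a set of $k$ positions such that $w_{j,i}\ge0$ for all $j$ and all $i\notin S$. Further, $y$ is a solution with $y_i=1$ for all $i\notin S$.

A random initial window can already be a dead end. Call $X$ \emph{rising} if $f(X^{[\sigma]})$ is non-decreasing in $\sigma$. Copies of rising windows are rising.

\begin{lemma}\label{lem:rising}
With probability $n^{-O(k+1)}$, a uniformly random window is rising and all its solutions agree with $y$ on $S$.
\end{lemma}
\begin{proof}
If $n<k+\ell^2$, the window $\bar y$ alone has enough probability. So assume otherwise. With $w_j=(w_{j,i})_i$, we have
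\[
f(X^{[\sigma+1]})-f(X^{[\sigma]})=\sum_{j>\sigma}w_j\cdot(X_{j-\sigma-1}-X_{j-\sigma}).
\]
It therefore suffices that $w_j\cdot(X_a-X_{a+1})\ge0$ for all $j\ge1$ and $0\le a<\ell$.

For $j=1,\dots,\ell$ in turn, reserve the $\ell$ positions $i(j,0),\dots,i(j,\ell-1)$ with the largest weights $w_{j,i}$ among the unreserved positions outside $S$. Let $m_j$ be the smallest of these weights, and let $U$ be the set of positions outside $S$ that are never reserved. Then $0\le w_{j,i}\le m_j$ for $i\in U$.

We require that all solutions agree with $y$ on $S$, and that position $i(j,a)$ is $1$ exactly at the lags $0,\dots,a$. This has probability $2^{-(k+\ell^2)(\ell+1)}$. Next, assign to a solution $x$ the vector of the numbers $\lfloor\sum_{i\in U}w_{j,i}x_i/m_j\rfloor$, $1\le j\le\ell$, using $0$ if $m_j=0$. There are at most $(n+1)^\ell$ such vectors. By convexity, all $\ell+1$ solutions get the same vector with probability at least $(n+1)^{-\ell^2}$, independently of the first requirement.

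If both events hold, then $U$ contributes at least $-m_j$ to $w_j\cdot(X_a-X_{a+1})$. Position $i(j,a)$ contributes at least $m_j$, and no other position contributes a negative amount.
\end{proof}

With a small mutation rate, the population has time to absorb each flip before the next one occurs.

\begin{lemma}\label{lem:climb}
Let $m$ be a constant, and let $x^1,\dots,x^m$ be solutions that are $1$ outside $S$. Put $Y^0=\bar y$ and $Y^t=Y^{t-1}\circ x^t$. Suppose that $Y^m$ is optimal and that $f(Y^t)\ge f(\bar y)$ for all $t$. Then the \mpoea with $\mu=m$ and rate $p=n^{-4}$ finds an optimum within $O(n^4\log n)$ evaluations with probability $n^{-O(k+1)}$. If $f(Y^t)$ is non-decreasing in $t$, the same holds for $\mu=1$.
\end{lemma}
\begin{proof}
With probability $n^{-O(k+1)}$, all initial windows are as in Lemma~\ref{lem:rising}. Consider the masks of the first $\tau=\lceil2n^4\ln n\rceil$ generations. With probability $(1-p)^{k\tau}\ge n^{-3k}$, they flip no position of $S$. Independently, with probability $1-O(1/n)$, they flip every other position at least once. The probability that two of these flips are at most $n$ generations apart, or that one lies in the first or last $n$ generations, is at most $\tau(n+1)(np)^2+2n^2p=o(1)$. Fix masks with all these good properties.

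Call the population \emph{settled} if all its members are the same constant window. A settled population stays settled while no bit flips. A population of rising windows settles within $\ell+\mu$ flip-free generations with probability at least $\mu^{-\ell-2\mu}$. Indeed, we may copy a best individual, then its copy, and so on, $\ell$ times. Each copy is a best individual, and the last one is constant. We then copy this window $\mu-1$ times, each time discarding a different window if one is left. Hence $n$ flip-free generations settle a rising population with probability $1-e^{-\Omega(n)}$.

Suppose the population is settled at $\bar x$ and position $i\notin S$ flips, giving $x'$. If $x_i=1$, the offspring is rejected. If $x_i=0$, the offspring is rising and strictly better than $\bar x$. As the best fitness never decreases, the population can then only settle at $\overline{x'}$. By a union bound over the flip-free stretches, $P_\tau$ is settled at $\bar y$ with probability $1-o(1)$.

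The next $m$ generations create $Y^1,\dots,Y^m$ with probability at least $(p^k/(2\mu))^m$, provided each is accepted. For $\mu=m$ they are, because some $\bar y$ is still present when $Y^t$ is created. For $\mu=1$ they are if the fitness is non-decreasing.
\end{proof}

\subsection{Runtime Analysis}
\begin{theorem}\label{thm:plus}
Use mutation rate $n^{-4}$ and restart after a suitable number $O(n^4\log n)$ of evaluations.
\begin{itemize}
\item[(a)] If $Z$ has no reversal, the \oea has expected runtime $n^{O(D+1)}$ on every $f\in\F(Z)$.
\item[(b)] For every $Z$, the \mpoea with $\mu=\ell+1$ has expected runtime $n^{O(DW+1)}$ on every $f\in\F(Z,W)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $S_0$ be the set of positions with a switch. Outside $S_0$ all entries of $Z$ are $1$, so all weights there are non-negative.

(a) Apply Lemma~\ref{lem:climb} with $S=S_0$, $y=Z_\ell$, and the solutions $Z_{\ell-1},\dots,Z_0$. Without a reversal, $Z_\ell\le\dots\le Z_0$ entrywise. Hence $Y^0\le Y^1\le\dots\le Y^\ell=Z$ entrywise. Every entry that changes takes its optimal value, so the fitness does not decrease.

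(b) Let $S_1$ be a set of $(\ell+1)DW$ positions outside $S_0$. If there is no such set, then $n=O(DW)$, and an initial window equals $Z$ with probability $2^{-O(DW)}$. Otherwise let $S=S_0\cup S_1$, obtain $y$ from $Z_\ell$ by setting $S_1$ to zero, and use the solutions $Z_\ell,\dots,Z_0$. Compared with $\bar y$, each $Y^t$ with $t\ge1$ gains at least $|S_1|$ on $S_1$ and loses at most $(\ell+1)DW$ on $S_0$. So Lemma~\ref{lem:climb} applies.
\end{proof}

\section{Reversals Defeat Plus Selection}\label{sec:rev}
In this section $Z$ has a reversal, say at position $1$. Let $s<s'$ be the two smallest lags at which this position switches. Thus $s\le\ell-2$, and $Z_{j,1}$ equals $1$ for $j\le s$, equals $0$ for $s<j\le s'$, and equals $1$ for $j=s'+1$. Call a window $X$ \emph{low} if $(X_{s,1},X_{s+1,1})=(0,1)$.

If an individual equals $Z$ and has at least $s'-s$ ancestors, then its $(s'-s)$-th ancestor is low and has current solution $Z_{s'-s}$. We call it the \emph{critical ancestor}. Being a parent, it must have survived selection. We choose weights that make this unlikely.

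\subsection{Large Weights}
\begin{theorem}\label{thm:large}
If $Z$ has a reversal, there is an $f\in\F(Z,n(\ell+1)+2)$ with the following property. For all $\mu$, $\lambda$, and mask distributions $\nu$, the \mplea ever finds the optimum with probability at most $3\mu2^{-n/2}$. Every plus scheme has expected runtime $\Omega(2^{n/2})$.
\end{theorem}
\begin{proof}
Let $M=n(\ell+1)+1$ and $f(X)=-H(X,Z)+M(X_{s,1}-X_{s+1,1})$. The unique optimum is $Z$, and every low window is worse than every window that is not low.

Let $N_t$ be the number of low members of $P_t$. If generation $t+1$ creates $N$ offspring that are not low, then $N_{t+1}=\max\{0,N_t-N\}$. No offspring of a low window is low. Hence $N_{t+1}$ is at most the number of low members not chosen as parents, and $E[N_t]\le\mu(1-1/\mu)^{\lambda t}\le\mu e^{-\rho t}$.

Let $t_0=\lceil n\ln2/(2\rho)\rceil$. Except with probability $\mu2^{-n/2}$, no population from $P_{t_0}$ on has a low member. The critical ancestor must then be created by generation $t_0-1$. By Lemma~\ref{lem:tree} and the uniform initialization, its current solution appears by that time with probability at most $\mu(1+\rho)^{t_0-1}2^{-n}\le\mu2^{-n/2}$.

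If the optimum has fewer than $s'-s$ ancestors, then some initial current solution is one of $Z_0,\dots,Z_{\ell-1}$. This has probability at most $\mu\ell2^{-n}$, and the first claim follows. Since a run costs at least $\mu$ evaluations, a plus scheme succeeds within $T$ evaluations with probability at most $3T2^{-n/2}$.
\end{proof}

\subsection{Small Weights}
With small weights, a low individual survives if it is far enough ahead of the worst member of the population. This is how Theorem~\ref{thm:plus}(b) works. We show that such a lead costs time $n^{\Omega(W)}$. The first step is that the population quickly catches up with any individual whose copies stay good.

\begin{lemma}\label{lem:takeover}
Let $q=\nu(0^n)$. Condition on the run up to generation $t$, and suppose it has created an individual $B$ with $f(B^{[\sigma]})\ge\theta$ for all $\sigma\ge0$. Then $P_{t+\Delta}$ contains a fitness below $\theta$ with probability at most $\mu(1+\rho)^{-q\Delta/2}$.
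\end{lemma}
\begin{proof}
Call a window \emph{stable} if it has the property assumed of $B$. Copies of stable windows are stable. For $g\ge t$, let $E_g$ be the event that $P_g$ contains a fitness below $\theta$, and let $N_g$ count the stable members of $P_g$. On $E_g$ no stable individual has been discarded, so $N_g\ge1$. Put $Q_g=1/N_g$ on $E_g$ and $Q_g=0$ otherwise.

On $E_g$, let $\xi_i\sim\mathrm{Bin}(\lambda,q/\mu)$ be the number of copies made of the $i$-th stable member in the next generation. By convexity,
\[
Q_{g+1}\le\frac1{\sum_i(1+\xi_i)}\le\frac1{N_g^2}\sum_i\frac1{1+\xi_i}.
\]
Moreover,
\[
E\Big[\frac1{1+\xi_i}\Big]=\int_0^1\Big(1-\frac{qx}{\mu}\Big)^\lambda dx\le\frac{1-e^{-q\rho}}{q\rho}\le\frac1{1+q\rho/2}\le(1+\rho)^{-q/2},
\]
where the last two steps use $\tanh x\le x$ and Bernoulli's inequality. Hence $E[Q_{t+\Delta}]\le(1+\rho)^{-q\Delta/2}$. On $E_{t+\Delta}$ we have $Q_{t+\Delta}\ge1/\mu$.
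\end{proof}

The difficulty is that a lineage which keeps flipping position $1$ may contain no individual whose copies stay good. We show that such a lineage gives the population many chances to catch up, and that one success excludes low individuals for the rest of the run.

\begin{theorem}\label{thm:small}
Let $\chi>0$ be a constant and $1\le W\le n^{1/3}$. If $Z$ has a reversal, there is an $f\in\F(Z,W)$ on which every plus scheme using standard bit mutation with rates at most $\chi/n$ has expected runtime $n^{\Omega(W)}$.
\end{theorem}
\begin{proof}
Let $M=\lfloor(W-1)/\ell\rfloor$ and $f(X)=-H(X,Z)+M\cdot L(X)$, where the \emph{level} of $X$ is
\[
L(X)=\sum_{j<s}X_{j,1}+(s+1)(X_{s,1}-X_{s+1,1}).
\]
Then $f\in\F(Z,W)$, and $Z$ is the unique optimum. Low windows have levels in $[-s-1,-1]$, and all others have non-negative levels. Put
\[
\Lambda=\ell(2\ell+3),\qquad u=\Big\lfloor\frac{M}{(\ell+1)(2\Lambda+3)}\Big\rfloor,\qquad R=\lfloor n^{3/4}\rfloor.
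\]
Note that $u+1=\Theta(W)$. If $D>u$, Lemma~\ref{lem:switch} proves the claim, so let $2\le D\le u$. We show that a run with $\mu,\lambda\le T$ finds $Z$ within $T$ generations with probability $O(T^3n^{-\Omega(u)})$. A union bound over $T$ runs then gives the theorem.

\medskip\noindent\emph{Step 1: three likely events.}
Let $q=(1-p)^n\ge e^{-2\chi}$, and let $\Delta\ge1$ be minimal with $(1+\rho)^\Delta\ge n^{u/10}$. Then $(1+\rho)^\Delta\le(T+1)n^{u/10}$. Consider the following events.
\begin{itemize}
\item[$G_0$:] All solutions in the initial windows have more than $R$ zeros.
\item[$G_1$:] For all $t\le T$ and $B\in P_t$, every descendant $B'$ of $B$ through a chain created in generations $t+1,\dots,t+\Delta$ has $z(B'_0)>\min\{z(B_0)-u,R\}$.
\item[$G_2$:] For every $B$ created in a generation $t\le T$, all members of $P_{t+\Delta}$ have fitness at least $\min_{\sigma\ge0}f(B^{[\sigma]})$.
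\end{itemize}
By a Chernoff bound, $G_0$ fails with probability at most $Te^{-\Omega(n)}$. By Lemma~\ref{lem:takeover}, $G_2$ fails with probability $O(T^3n^{-qu/20})$.

For $G_1$, let $d=\min\{z(B_0)-u,R\}$ and assume $d\ge0$. Each $\nu^{*b}$ is a standard bit mutation with rate at most $1/2$. By a monotone coupling, the probability that it leads from $B_0$ to at most $d$ zeros is no larger than from a start with exactly $d+u$ zeros. Since mutation preserves the uniform distribution, the latter is at most
\[
V(d)\Big/\binom n{d+u}\le2\Big(\frac{2R}{n-2R}\Big)^u\le n^{-u/5}.
\]
By Lemma~\ref{lem:tree}, $G_1$ fails with probability at most $(T+1)\mu(1+\rho)^\Delta n^{-u/5}=O(T^3n^{-u/10})$.

\medskip\noindent\emph{Step 2: zones.}
Let $r_t$ be the least number of zeros of any solution seen up to generation $t$, and let $\tau(a)$ be the first $t$ with $r_t\le a$. In Steps 2 to 4 we assume that $G_0,G_1,G_2$ hold and that $Z$ is found by generation $T$. Then $\tau(a)\le T$ for all $a\ge0$. For $0\le a\le R$, the event $G_1$ gives
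\begin{equation}\label{eq:record}
r_{\tau(a)}>a-u\qquad\text{and}\qquad r_{\tau(a)+\Delta}>a-2u.
\end{equation}
If an individual $X$ created by generation $T$ has $z(X_0)\le a-ju$, then by $G_0$ and $G_1$ it has at least $j$ ancestors, and the current solutions of the first $j$ have at most $a$ zeros. Call a window \emph{$a$-near} if each of its solutions has at most $a$ zeros. In particular, $z(X_0)\le a-\ell u$ implies that $X$ is $a$-near. Copies of $a$-near windows are $a$-near.

The \emph{zones} are the multiples $a$ of $\Lambda u$ with $2\Lambda u\le a\le R$. For a zone $a$, rescale the fitness to $F_a=(f+(\ell+1)a+\ell u)/M$. Since $Z$ has at most $\ell u$ zeros, $H(X,Z)$ differs from $\sum_jz(X_j)$ by at most $\ell u$. With~\eqref{eq:record} and the choice of $u$, we get
\begin{align}
F_a(X)&\ge L(X)&&\text{if $X$ is $a$-near},\label{eq:near}\\
F_a(X)&<L(X)+1&&\text{if $X$ is created by generation $\tau(a-2\Lambda u)$}.\label{eq:all}
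\end{align}
Let $b_a(t)=\lfloor\min_{X\in P_t}F_a(X)\rfloor$, which is non-decreasing in $t$. By~\eqref{eq:all}, for $t\le\tau(a-2\Lambda u)$ all members of $P_t$ have level at least $b_a(t)$. Call zone $a$ \emph{closed} if $b_a(\tau(a-\Lambda u))\ge0$. Finally, call $X$ \emph{clean} if $X_{0,1}\ge X_{1,1}\ge\dots\ge X_{s+1,1}$. If $X$ is clean, no $X^{[\sigma]}$ is low.

\medskip\noindent\emph{Step 3: no zone is closed.}
Suppose a zone $a\ge3\Lambda u$ is closed, and put $a'=a-\Lambda u$. Then no population from generation $\tau(a')$ to generation $\tau(a'-\Lambda u)$ has a low member. Take an individual that attains $r_t$ at $t=\tau(a'-2\ell u)$. Its first $s+1$ ancestors have at most $a'-\ell u$ zeros in their current solutions. So they are $a'$-near and were created no earlier than $\tau(a')$. As they survived selection, none of them is low. This says exactly that the oldest of them is clean. By $G_2$ and~\eqref{eq:near}, $b_{a'}(t+\Delta)\ge0$. By~\eqref{eq:record}, $t+\Delta<\tau(a'-\Lambda u)$. So zone $a'$ is closed too.

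Hence, if any zone is closed, so is zone $2\Lambda u$. From generation $\tau(\Lambda u)$ on, all members then have fitness at least $-2(\ell+1)\Lambda u-\ell u>-M$. The critical ancestor exists by $G_0$ and has fitness at most $-M$. Its current solution has at most $D\le u$ zeros, so by~\eqref{eq:record} it is created after generation $\tau(\Lambda u)$. It is therefore rejected, a contradiction.

\medskip\noindent\emph{Step 4: every zone contains a failed round.}
Fix a zone $a$. For $0\le i\le\ell$ let $a_i=a-\ell u-i(2\ell+2)u$, so that $a_\ell=a-\Lambda u$. For $i<\ell$, \emph{round} $i$ consists of the generations $\tau(a_i)+1,\dots,\tau(a_{i+1})$. Let $\beta=\max\{b_a(\tau(a_i)),-s-2\}$. A \emph{seed} of the round is an $a$-near window $Y$ with $L(Y^{[\sigma]})>\beta$ for all $\sigma\ge1$. The round \emph{fails} if a seed is chosen as a parent during the round and the first such choice is followed by a nonzero mask. We claim that if $\beta<0$ and the round does not fail, then $b_a(\tau(a_{i+1}))\ge\beta+1$.

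Take an individual that attains $r_t$ at $t=\tau(a_i-2\ell u)$. Let $A^1,\dots,A^{2\ell}$ be its parent, grandparent, and so on. Their current solutions have at most $a_i$ zeros. So they are $a$-near, they are chosen as parents in this round by generation $t$, and they have level at least $\beta$. We show that one of them is a seed.

If $A^{s+1}$ is clean, it is a seed. Otherwise there is an $m$ with $s+2\le m\le2s+2$ such that the current first bit is $1$ in $A^m$ and $0$ in $A^{m-1}$. For $1\le\sigma\le s+1$, compare $(A^m)^{[\sigma]}$ with $A^{m-\sigma}$. They agree at all lags from $\sigma$ on. At the smaller lags, the former has only ones in position $1$, and the latter has at least one zero. The lags $0,\dots,s$ have positive coefficients in $L$, so
\[
L\big((A^m)^{[\sigma]}\big)\ge L(A^{m-\sigma})+1>\beta.
\]
For $\sigma>s+1$ the level is $s>\beta$. Thus $A^m$ is a seed.

Since the round does not fail, a seed is copied by generation $t$. By $G_2$ and~\eqref{eq:near}, $b_a(t+\Delta)\ge\beta+1$. By~\eqref{eq:record}, $t+\Delta<\tau(a_{i+1})$, and the claim follows. As $s+2\le\ell$, a zone without a failed round would be closed, which Step 3 excludes.

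\medskip\noindent\emph{Step 5: conclusion.}
We now drop the assumptions of Step 2, and agree that a round that never starts does not fail. The rounds are disjoint and are delimited by stopping times. A mask is independent of the choice of the parent. So, given the run up to its start, a round fails with probability at most $1-q$. There are $\Omega(n^{5/12})$ zones. The probability that each contains a failed round is therefore at most $(1-q^\ell)^{\Omega(n^{5/12})}\le n^{-u}$. Adding the failure probabilities of Step 1 completes the proof.
\end{proof}

\section{Comma Selection Copes With All Weights}\label{sec:comma}
The \oclea and the cGA only compare windows with the same history. As observed in~\cite{ZZCY21} for their benchmark, the history weights then cancel. We follow the plan used there: wait until the current part is optimized, and then wait for a lucky excursion. For the cGA we also use their observation that two equal samples leave the frequencies unchanged.

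\subsection{\oclea}
The \oclea starts from a uniformly random window. In each generation it replaces its individual by a best one of $\lambda$ offspring created by standard bit mutation.

\begin{theorem}\label{thm:comma}
The $(1,2)$~EA with rate $p=n^{-4}$ has expected runtime $O(n^{16D+4}\log n)$ on every $f\in\F(Z)$. If $D=O(1)$ and all current weights are $1$, the \oclea with rate $1/n$ and $\lambda=\lceil\log_{e/(e-1)}n\rceil$ also has polynomial expected runtime.
\end{theorem}
\begin{proof}
Start from any window and consider $\lceil2n^4\ln n\rceil$ generations. With probability $1-o(1)$, every position flips at least once and no generation has two flips. A single flip is adopted exactly if it changes $0$ to $1$. So the current solution ends at $1^n$. The walk $1^n,Z_\ell,\dots,Z_0$ has at most $2D$ flips. Both offspring follow it in the next $\ell+1$ generations with probability $\Omega(p^{4D})$. Repeating this argument proves the first claim.

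In the second setting the current solution evolves as on \om. It reaches $1^n$ in $O(n\log n)$ expected evaluations by the drift analysis of Rowe and Sudholt~\cite{RS14}, which applies to every starting point. In each step of the walk, the first offspring is the desired one with probability at least $n^{-D}/4$. Each other offspring flips more than $D$ positions without a switch with probability $\Omega(1)$, and is then worse. As $\lambda=O(\log n)$, the walk has probability $n^{-O(1)}$.
\end{proof}

The second setting is that of~\cite{ZZCY21}. It covers the function
\[
|X_0|+|X_1|+|X_2|+|X_3|-2X_{2,1}+(4n+1)(X_{1,1}-X_{2,1}),
\]
which is, up to a constant, the hard function of Theorem~\ref{thm:large} for $Z=(1^n,1^n,01^{n-1},1^n)$.

\subsection{The cGA}
The cGA stores a window, initially uniformly random, and frequencies $p_i$, initially $1/2$. In each generation it samples two solutions, with bit $i$ independently equal to $1$ with probability $p_i$. Both are evaluated as extensions of the stored window, and the better one (the first in a tie) is appended. The frequency vector moves by $1/K$ times the winner minus the loser, and is then capped to $[1/n,1-1/n]^n$.

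\begin{theorem}\label{thm:cga}
For $K\ge512n^3$, the cGA has expected runtime $O(Kn^{2\ell D+3})$ on every $f\in\F(Z)$.
\end{theorem}
\begin{proof}
Let $d_i=1-1/n-p_i$, $\Phi=\sum_id_i^2\le n$, and $I=\{i:d_i>1/n\}$. Let $\varepsilon$ be the winner minus the loser. Capping cannot increase $\Phi$, so its next value satisfies $\Phi'\le\Phi-\frac2K\sum_id_i\varepsilon_i+n/K^2$.

Condition on the set $J\ne\emptyset$ of positions where the samples differ. Their difference $\delta$ is uniform on $\{\pm1\}^J$. Put $g=\sgn(w_0\cdot\delta)$, and let $g_i\in[0,1]$ be half the increase of $g$ when $\delta_i$ changes from $-1$ to $1$. Ties contribute nothing by symmetry, so $E[\varepsilon_i\mid J]=E[g\delta_i]=E[g_i]\ge0$. The Poincar\'e inequality on the cube, $\mathrm{Var}(g)\le\sum_iE[g_i^2]$ (see~\cite{ODo14}), gives
\[
\sum_{i\in J}E[\varepsilon_i\mid J]\ge\mathrm{Var}(g)=\Pr[w_0\cdot\delta\ne0]\ge\tfrac12.
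\]
If $I\ne\emptyset$, then $\emptyset\ne J\subseteq I$ has probability at least $(1-4/n)^n/n\ge1/(256n)$. Therefore
\[
E[\Phi-\Phi']\ge\frac1{256Kn^2}-\frac n{K^2}\ge\frac1{512Kn^2}.
\]
By additive drift, $I=\emptyset$ is reached from any state in $O(Kn^3)$ expected generations. Then a given solution $x$ is sampled with probability at least $n^{-z(x)}/10$. Since $Z$ has at most $\ell D$ zeros, both samples follow $Z_\ell,\dots,Z_0$ with probability $\Omega(n^{-2\ell D})$. Otherwise we repeat the argument.
\end{proof}

\subsection{The Classification}
We can now state the main result. An algorithm is \emph{polynomial} on a class if one polynomial bounds its expected runtime on all members.

\begin{theorem}\label{thm:main}
Fix $\ell$ and $\chi>0$, and let $Z=Z(n)$ and $W=W(n)\ge1$ be arbitrary. Consider the class $\F(Z,W)$, and let all mutation be standard bit mutation with rates at most $\chi/n$.
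\begin{itemize}
\item[(a)] If $D$ is unbounded, no plus scheme and no \oclea is polynomial.
\item[(b)] If $D$ is bounded, the $(1,2)$~EA and the cGA with suitable parameters are polynomial.
\item[(c)] If $D$ is bounded, some plus scheme is polynomial if and only if $W$ is bounded over those $n$ for which $Z$ has a reversal. With a reversal and $W\le n^{1/3}$, the best plus scheme has worst-case expected runtime $n^{\Theta(W)}$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) is Lemma~\ref{lem:switch} applied to $-H(\cdot,Z)$. Part (b) follows from Theorems~\ref{thm:comma} and~\ref{thm:cga}. Part (c) follows from Theorems~\ref{thm:plus} and~\ref{thm:small}, because $\F(Z,W)$ grows with $W$.
\end{proof}

The table in the introduction follows from the same four statements on mutation-based algorithms.

\section{A Dichotomy for Single Instances}\label{sec:dich}
\subsection{Dominant Linkage}
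The history weight in~\cite{ZCY21,ZZCY21} outweighs the \om part. We keep this feature and allow several bits and lags. Fix $k$, $\ell$, and real numbers $v_{j,i}$, and let
\begin{equation}\label{eq:dom}
f(X)=|X_0|+M\cdot h(X),\qquad h(X)=\sum_{j=1}^\ell\sum_{i=1}^kv_{j,i}X_{j,i}.
\end{equation}
The $\ell\times k$ array of bits read by $h$ is the \emph{pattern} of $X$. We assume that $h$ takes distinct values on the $N=2^{k\ell}$ patterns, and that $M$ times the smallest gap between these values exceeds $n$. A window is optimal exactly if it has the best pattern $\pi^*$ and current solution $1^n$.

Draw an edge from $\pi$ to $\pi'$ if row $j+1$ of $\pi'$ equals row $j$ of $\pi$ for all $j<\ell$. The patterns along a lineage form a walk in this de Bruijn graph. Only the \emph{constant} patterns, whose rows are all equal, have loops. We call $h$ \emph{accessible} if there is a walk from some constant pattern $c$ to $\pi^*$ on which $h$ never falls below $h(c)$.

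\subsection{Runtime Analysis}
\begin{theorem}\label{thm:dich}
Let $f$ be as in~\eqref{eq:dom}, with the assumptions above. If $h$ is accessible, some plus scheme has polynomial expected runtime. Otherwise every plus scheme, with arbitrary mask distributions, has expected runtime $2^{\Omega(\sqrt n)}$. In both cases, both algorithms of Theorem~\ref{thm:comma} and the cGA with $K=512n^3$ are polynomial.
\end{theorem}
\begin{proof}
The last claim holds because some optimal window has $D\le k\ell$.

Let $h$ be accessible, and let $c=\pi^0,\dots,\pi^m=\pi^*$ be a shortest walk showing this. Then $h(\pi^t)>h(c)$ for $t\ge1$. Let $y$ consist of the row of $c$, then $k$ zeros, and then ones. For $1\le t\le m$, let $x^t$ consist of the first row of $\pi^t$ followed by ones, and let $x^{m+1}=1^n$. In the notation of Lemma~\ref{lem:climb}, $Y^t$ has pattern $\pi^{t-1}$. Since $|x^1|\ge|y|$, the lemma applies with $S=\{1,\dots,2k\}$.

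Now let $h$ be inaccessible, and consider one run with at most $T\le2^{\sqrt n}$ evaluations. The \emph{depth} of an individual is its number of ancestors. At depth at most $d$, a current solution is the XOR of an initial current solution and at most $d$ of the first $T$ masks. Each fixed XOR of this kind is uniformly distributed. So an optimum of depth at most $d$ appears with probability at most $(T+1)^{d+1}2^{-n}$. It suffices to show that, with probability $1-2^{-\Omega(\sqrt n)}$, every optimum found has depth $O(\sqrt n)$. We can then take $T=2^{\eta\sqrt n}$ with a small constant $\eta$ and sum over $T$ runs.

Let $\theta_t$ be the least value of $h$ in $P_t$. Selection prefers larger $h$, so $\theta_t$ is non-decreasing. Consider the lineage of an optimum. If one of its members is created in generation $t$, then this member and all later ones have $h\ge\theta_t$. Since $h$ is inaccessible,
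\begin{equation}\label{eq:star}
\text{a member created in generation $t$ with constant pattern $c$ has }h(c)>\theta_t.
\end{equation}

\emph{Case $\mu\le\sqrt n$.} Call generation $t$ \emph{active} if some offspring has $h>\theta_{t-1}$. The sum of the ranks of the patterns in the population never decreases, and it increases in active generations. So there are at most $N\mu$ of them. A lineage member created in an inactive generation $t$ has $h=\theta_t$, and by~\eqref{eq:star} its pattern is not constant. Its child in the lineage thus has a different pattern. If that child is also created in an inactive generation, $\theta$ has increased in between. This happens fewer than $N$ times. The depth is therefore at most $2N\mu+N$.

\emph{Case $\mu>\sqrt n$.} Let $c^*$ be the best constant pattern and $\alpha=2^{-k(\ell+1)}$. Call an initial individual an \emph{anchor} if all its solutions begin with the row of $c^*$. Anchors and their children have pattern $c^*$. Except with probability $e^{-\alpha\mu/8}$, there are at least $\alpha\mu/2$ anchors. While $\theta_t<h(c^*)$, no individual with pattern $c^*$ is discarded, so each parent is an anchor with probability at least $\alpha/2$. The first $t^*=\lceil4/(\alpha\rho)\rceil$ generations create at least $4\mu/\alpha$ offspring. If $\theta_{t^*}<h(c^*)$, fewer than $\mu$ of them are children of anchors. By a Chernoff bound, this has probability at most $e^{-\mu/4}$.

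So assume $\theta_{t^*}\ge h(c^*)$. By~\eqref{eq:star}, the lineage members created from generation $t^*$ on have non-constant patterns, and hence $h>h(c^*)$. On a closed walk, position $i$ has the same frequency $\varphi_i$ of ones at every lag. The average of $h$ on it is therefore $\sum_i\varphi_i\sum_jv_{j,i}\le h(c^*)$. So these members have distinct patterns, and there are at most $N$ of them. Finally, let $b=\lceil\sqrt n\rceil$. By Lemma~\ref{lem:tree}, an individual of depth $b$ is created before generation $t^*$ with probability at most $\mu(4/\alpha)^b/b!\le2^{-\sqrt n}$. Otherwise the optimum has depth at most $b+N$.
\end{proof}

The hard case is the typical one.

\begin{theorem}\label{thm:random}
Fix $k$ and let the $v_{j,i}$ be independent standard Gaussians. Then $h$ has distinct values almost surely, and the probability that $h$ is accessible tends to $0$ as $\ell\to\infty$.
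\end{theorem}
\begin{proof}
The first claim is clear. Encode the bits as $\pm1$, which changes $h$ by an increasing affine map. Then $\pi^*_{j,i}=\sgn v_{j,i}$. All constant patterns have value at least $-U$, where $U=\sum_i|\sum_jv_{j,i}|$ has mean at most $k\sqrt\ell$.

Fix $m$. A walk showing accessibility can be prolonged by loops at its start, so we may assume that it has at least $m$ steps. For $1\le\sigma\le m$, the pattern $\sigma$ steps before $\pi^*$ has value at most
\[
R_\sigma+\sum_i\sum_{j>\ell-\sigma}|v_{j,i}|,\qquad\text{where }R_\sigma=\sum_i\sum_{j\le\ell-\sigma}v_{j,i}\sgn v_{j+\sigma,i}.
\]
The second term has mean at most $km$. The summands of $R_1,\dots,R_m$ are centered, have variance $1$, and are pairwise uncorrelated. Grouped by $j$, they form an $m$-dependent stationary sequence, up to boundedly many terms. By the central limit theorem for such sequences~\cite{HR48}, $(R_1,\dots,R_m)/\sqrt{k\ell}$ converges to $m$ independent standard Gaussians. With Markov's inequality for $U$, we get for every $C>0$
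\[
\limsup_{\ell\to\infty}\Pr[h\text{ is accessible}]\le\frac1C+\Pr\big[\mathcal N(0,1)\ge-C\sqrt k\big]^m.
\]
Now let $m\to\infty$ and then $C\to\infty$.
\end{proof}

\section{Beyond Plus Selection and Constant Memory}\label{sec:long}
\subsection{A Lower Bound for All Elitist Algorithms}
Let $\ell=n-1$ and
\[
\alt(X)=|X_0|+g(X),\qquad g(X)=\sum_{j=0}^{n-1}(-1)^j(n-j)X_{j,1}.
\]
An optimal window has $X_0=1^n$, and its first bit alternates throughout the history.

By an \emph{elitist algorithm} we now mean any algorithm that keeps the $\mu$ best among parents and offspring. It may create any offspring $X\circ y$ of any members $X$, by any rule, with unlimited memory and full knowledge of the function. Each initial window is either uniformly random or a constant window of its choice.

\begin{theorem}\label{thm:altlower}
An elitist algorithm ever finds an optimum of \alt with probability at most $\mu e^{-n/3}$. With restarts, its expected runtime is $\Omega(e^{n/3})$. The \oclea and the cGA have expected runtime $2^{\Omega(n)}$ for all parameter values.
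\end{theorem}
\begin{proof}
Let $g_{\min}=-\Theta(n^2)$ be the minimum of $g$. The parent of an optimum has the wrong first bit at all lags $0,\dots,n-2$. Its fitness is thus at most $g_{\min}+n$. The lowest fitness in the population never decreases. So some initial window is optimal or has $g\le g_{\min}+n$. Constant windows are not optimal and have $g\ge0$. A random window is optimal with probability at most $2^{-n}$. Its value $g-g_{\min}$ is distributed as $\sum_{i=1}^ni\,\xi_i$ with independent fair bits $\xi_i$. By Hoeffding's inequality, this is at most $n$ with probability at most $e^{-(3/8-o(1))n}$. The first two claims follow.

The current first bit outweighs all other current bits together. So the \oclea changes it from $1$ to $0$ only if all offspring do, which has probability at most $1/2$. In the cGA, the winner has first bit $0$ exactly if both samples do. If this has probability $x$ and occurs, then $p_1$ is unchanged, and the next winner has first bit $1$ with probability $1-x$. Since $x(1-x)\le1/4$, for both algorithms the history at any given time alternates with probability $2^{-\Omega(n)}$.
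\end{proof}

\subsection{A Non-Elitist Population Succeeds}
We use the EA with \emph{power-law ranking selection} of Dang, Eremeev, Lehre, and Qin~\cite{DELQ22}. In each generation, all $\lambda$ individuals are replaced by $\lambda$ independent offspring, created with mutation rate $1/n$. The individual of rank $i$ is chosen as a parent with probability $(i/\lambda)^\gamma-((i-1)/\lambda)^\gamma$, where $\gamma\in(0,1)$ is a constant. This is $\lambda^{-\gamma}$ for the best individual and at least $\gamma/\lambda$ for every individual. The algorithm can therefore build a periodic optimum one period at a time.

\begin{theorem}\label{thm:altupper}
Let $k$ and $m$ be constants, and let $\ell\ge m-1$ be arbitrary. Let $f$ be linear with integer weights, with $w_{j,i}=0$ for $j\ge1$ and $i>k$, and with $A=\sum_{j,i}|w_{j,i}|$ positive and polynomial in $n$. Suppose that an optimum $Z$ satisfies $Z_{j+m,i}=Z_{j,i}$ and $|w_{j+m,i}|<|w_{j,i}|$ for all $i\le k$ and $j\le\ell-m$. If $\lambda^{1-\gamma}\ge n^{km+1}\ln^2n$, the expected runtime is $O(\lambda A)$. In particular, with $\gamma=1/5$ and $\lambda=n^4$, the expected runtime on \alt is $O(n^6)$.
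\end{theorem}
\begin{proof}
The loss $f(Z)-f(X)$ is the sum of $|w_{j,i}|$ over the entries where $X$ differs from $Z$. Let $X$ be the individual of rank $1$, and assume its loss is positive. Extend it by $m$ solutions whose first $k$ bits are those of $Z_{m-1},\dots,Z_0$. Keep the other bits, except that one wrong bit of nonzero weight is corrected if there is one. This takes at most $km+1$ flips in total. No new error arises. Every error in the first $k$ positions moves to an entry of smaller absolute weight or leaves the window. So the loss drops by at least $1$.

Let $s_b$ be the probability of the mask needed in step $b$, so that $\prod_bs_b\ge4^{-m}n^{-km-1}$. Let $N_b$ be the number of individuals that have followed the first $b$ steps after $b$ generations. Then $N_1$ is binomial with mean $\lambda^{1-\gamma}s_1$. Given the previous population, $N_{b+1}$ is binomial with mean at least $\gamma s_{b+1}N_b$. As long as each $N_b$ reaches half of its mean, all these means are $\Omega(\ln^2n)$. By Chernoff bounds, $N_m\ge1$ with probability $1-n^{-\omega(1)}$, and then the least loss in the population has dropped.

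From any population, an optimum is therefore found within $mA$ generations with probability $1-o(1)$. For \alt we have $k=1$, $m=2$, and $A=O(n^2)$.
\end{proof}

\section{Conclusion and Outlook}\label{sec:con}
For linear time-linkage functions with constant memory, nonzero current weights, and boundedly many switches, we found what separates comma selection from restarted plus selection at mutation rates $O(1/n)$. The worst-case gap is superpolynomial exactly when the optimum reverses a decision and the weights are unbounded. This needs two steps of memory, so the one-step benchmarks studied earlier could not show it. For dominant tie-free linkage we classified the single instances and found that the hard ones are typical when the memory is large. With long memory, a non-elitist population solves a linear problem that is exponentially hard for all elitist algorithms started from random or constant histories.

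Several questions remain. Our upper bounds for arbitrary weights use a very small mutation rate or a large $K$, and we did not optimize their exponents. We do not know whether Theorem~\ref{thm:small} holds for rates $\omega(1/n)$, whether the exponent $\sqrt n$ in Theorem~\ref{thm:dich} is tight, or how crossover changes the classification for constant memory. Finally, like~\cite{ZCY21,ZZCY21}, we measured the time to reach one optimal window. The total reward along a trajectory is a different objective, and it may lead to a different classification.

\begin{thebibliography}{DELQ22}
\bibitem[Bos05]{Bos05} P.~A.~N. Bosman. Learning, anticipation and time-deception in evolutionary online dynamic optimization. In \emph{GECCO 2005 Workshops}, pages 39--47. ACM, 2005.
\bibitem[DEL21]{DEL21} D.-C. Dang, A.~Eremeev, and P.~K. Lehre. Non-elitist evolutionary algorithms excel in fitness landscapes with sparse deceptive regions and dense valleys. In \emph{GECCO 2021}, pages 1133--1141. ACM, 2021.
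\bibitem[DELQ22]{DELQ22} D.-C. Dang, A.~Eremeev, P.~K. Lehre, and X.~Qin. Fast non-elitist evolutionary algorithms with power-law ranking selection. In \emph{GECCO 2022}, pages 1372--1380. ACM, 2022.
\bibitem[DL17]{DL17} C.~Doerr and J.~Lengler. Introducing elitist black-box models: When does elitist behavior weaken the performance of evolutionary algorithms? \emph{Evolutionary Computation}, 25(4):587--606, 2017.
\bibitem[Doe20]{Doe20} B.~Doerr. Does comma selection help to cope with local optima? In \emph{GECCO 2020}, pages 1304--1313. ACM, 2020.
\bibitem[HR48]{HR48} W.~Hoeffding and H.~Robbins. The central limit theorem for dependent random variables. \emph{Duke Mathematical Journal}, 15(3):773--780, 1948.
\bibitem[JLS23]{JLS23} J.~Jorritsma, J.~Lengler, and D.~Sudholt. Comma selection outperforms plus selection on OneMax with randomly planted optima. In \emph{GECCO 2023}. ACM, 2023.
\bibitem[JS07]{JS07} J.~J\"agersk\"upper and T.~Storch. When the plus strategy outperforms the comma strategy and when not. In \emph{FOCI 2007}, pages 25--32. IEEE, 2007.
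\bibitem[ODo14]{ODo14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[OPH$^+$18]{OPH18} P.~S. Oliveto, T.~Paix\~ao, J.~P\'erez Heredia, D.~Sudholt, and B.~Trubenov\'a. How to escape local optima in black box optimisation: When non-elitism outperforms elitism. \emph{Algorithmica}, 80(5):1604--1633, 2018.
\bibitem[RS14]{RS14} J.~E. Rowe and D.~Sudholt. The choice of the offspring population size in the $(1,\lambda)$ evolutionary algorithm. \emph{Theoretical Computer Science}, 545:20--38, 2014.
\bibitem[Wit06]{Wit06} C.~Witt. Runtime analysis of the $(\mu+1)$ EA on simple pseudo-Boolean functions. \emph{Evolutionary Computation}, 14(1):65--86, 2006.
\bibitem[ZCY21]{ZCY21} W.~Zheng, H.~Chen, and X.~Yao. Analysis of evolutionary algorithms on fitness function with time-linkage property. \emph{IEEE Transactions on Evolutionary Computation}, 2021. arXiv:2004.12304.
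\bibitem[ZY23]{ZY23} W.~Zheng and X.~Yao. Theoretical analyses of evolutionary algorithms on time-linkage OneMax with general weights. arXiv:2305.07098, 2023.
\bibitem[ZZCY21]{ZZCY21} W.~Zheng, Q.~Zhang, H.~Chen, and X.~Yao. When non-elitism meets time-linkage problems. In \emph{GECCO 2021}. ACM, 2021. arXiv:2104.06831.
\end{thebibliography}
\end{document}
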